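# Idealized MAMBA Can Be Far from Bayes-Optimal on Decomposable Tasks, Even with Infinite On-Policy Data

Claude

*Autonomous unpublished manuscript*

## Abstract

MAMBA applies the Dreamer world model to meta-reinforcement learning. Its design is motivated by a regret bound for tasks made of $K$ independent sub-tasks, which vanishes as the training data grow. We show that this guarantee does not extend to MAMBA's training objective. We study an idealized MAMBA with sampled latents, infinite on-policy data, tabular networks and exact optimization, and with no free bits or entropy bonus. On a task made of $K$ two-door rooms, with a log-loss decoder and MAMBA's latent settings, we compute the return of every fixed point of training. For $K=1000$ and 1% exploration, the Bayes-optimal return is $1$, the agent imagines $0.911$, and it earns $0.007$, having declined a sure $0.9$. The loss keeps the latents noisy, and re-encoding the replay data hides the resulting errors from the model. A similar failure occurs for large $K$ with a squared-error decoder, small exploration and no imposed latent noise. Fitting the dynamics on the latents used for acting removes the overestimate in both cases.

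## 1 Introduction

A meta-reinforcement learning (meta-RL) agent must identify its task from experience and act on what it has learned. Rimon et al. (2024) proposed MAMBA, which uses the latent state of DreamerV3 (Hafner et al., 2023) in the role that the belief plays in VariBAD (Zintgraf et al., 2020). They report near-Bayes-optimal behavior on sequences of sub-tasks. Building on Rimon et al. (2022), they also give a regret bound for such tasks that vanishes with the number of training tasks.

That bound concerns a planner that is given an estimate of the prior. It is natural to ask whether MAMBA itself has such a guarantee. Limited context, capacity, data and optimization are obvious obstacles. We remove all four and find that the regret can remain close to its largest possible value.

The cause is that MAMBA samples its latents twice: once when it acts, and again when it replays the episode. In replay, the logged action is a second, independent reading of the observation, and the model learns to treat it as evidence. In imagination the action is computed from the model's own latent, so the same evidence is counted twice. More on-policy data cannot correct the model, because it already minimizes the population loss.

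Our contributions concern the idealized algorithm of Sec. 2.2:

1. With a log-loss decoder and a parameter range that includes MAMBA's latent settings, we determine the imagined and real return of every fixed point on a decomposable task. The real error per sub-task is $\varepsilon/2$, where $\varepsilon$ is the imposed latent noise. The imagined error is at most $\varepsilon(\varepsilon+\eta)/2$, where $\eta$ is the exploration rate. Adding latent variables changes neither (Theorem 1).
2. With a squared-error decoder, no imposed noise and small exploration, we give tasks on which the imagined return of every fixed point tends to $1$ while its real return tends to $0$ (Theorem 2).
3. We show that fitting the dynamics on stored latents removes the overestimate in both examples (Proposition 3).

## 2 Background

### 2.1 Problem Formulation

In a **decomposable task distribution** (DTD), $K$ sub-tasks are drawn independently and played in consecutive time intervals, with the state carried from each to the next (Rimon et al., 2024, Definition 1). We use one episode of at most $T$ steps per task.

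At step $t$ the agent takes an action $a_t$. It receives an observation $o_t$ and a continuation flag $c_t\in\{0,1\}$. As in MAMBA, $o_t$ includes the reward and the time. If $c_t=0$ the episode ends, which corresponds to an absorbing state with zero reward. The **regret** of an agent is the Bayes-optimal expected return minus its own.

### 2.2 An Idealized MAMBA

**World model.** The latent $z_t=(z_t^1,\dots,z_t^n)$ consists of $n$ categorical variables with $M$ classes each. The recurrent state $h_t=(z_{<t},a_{\le t})$ forgets nothing. A world model has:

- an encoder $q(z_t\mid h_t,o_t)$;
- a latent prior $p(z_t\mid h_t)$;
- heads that predict $o_t$ and $c_t$ from $(h_t,z_t)$.

As in DreamerV3, the flag is not an input to the encoder, and $q$ and $p$ factorize over the $n$ variables. Each factor gives every class probability at least $\varepsilon/M$. We call $\varepsilon$ the *floor*. Otherwise all components are arbitrary tables.

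For a distribution $\mu$ of episodes, the loss is

$$
\mathcal L_\mu=\mathbb E\sum_t\Big[\ell(o_t\mid h_t,z_t)-\ln w(c_t\mid h_t,z_t)+\beta\,\mathrm{KL}\big(q(\cdot\mid h_t,o_t)\,\|\,p(\cdot\mid h_t)\big)\Big].\tag{1}
$$

The episode is drawn from $\mu$, and its latents are sampled afresh from $q$, starting at the first step. Here $w$ is the continuation head, and the observation loss $\ell$ is either log-loss or squared error. The constant $\beta$ is the weight of the KL term on the encoder. DreamerV3 uses a different weight for the prior, which does not affect the best prior for a given encoder.

**Policy.** A policy has the form $\pi(a_t\mid z_{<t},a_{<t})$. Its real return $J$ is obtained by running it in the environment with $z_t\sim q$. Its imagined return $\widehat J$ is obtained with $z_t\sim p$ and with rewards and flags supplied by the heads. During data collection only, each action is replaced by a uniform one with probability $\eta\in(0,1)$.

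**Definition 1 (Fixed point).** A world model and a policy form a *fixed point* if:

- the model globally minimizes (1), where $\mu$ is held fixed at the episode distribution that this pair collects;
- the policy is optimal in imagination at every latent history.

This idealization omits free bits, the actor's entropy bonus, weight sharing and old replay data.

## 3 Construction and Results

We first describe the task (Sec. 3.1) and the mechanism of the failure (Sec. 3.2). We then state the lower bounds (Sec. 3.3) and a correction (Sec. 3.4). All proofs are in the Appendix.

### 3.1 A Decomposable Task Distribution

The environment **Signs-$K$** has actions $\{0,1\}$, horizon $T=2K+1$, and parameters $b\in(0,1)$ and $\gamma>0$. The task consists of independent uniform bits $\theta_1,\dots,\theta_K$. The first action selects a lane.

- **Bypass ($a_1=0$).** The agent receives reward $b$ at step $T$, whatever it does afterwards.
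- **Rooms ($a_1=1$).** The observation $o_{2i-1}$ displays a sign with value $\sqrt\gamma\,\theta_i$. The action $a_{2i}$ selects a door, and $c_{2i}=\mathbf 1\{a_{2i}=\theta_i\}$. An agent that passes all the rooms receives reward $1$ at step $T$.

All other rewards are zero, and all other actions have no effect. Apart from the sign, an observation contains only the lane, the reward and the time. In particular, a wrong door is reported only through the flag.

This is a DTD with one degree of freedom per sub-task. To obtain Hölder priors, take $\theta_i$ to indicate whether a parameter with a symmetric triangular density is positive. The Bayes-optimal return is $1$, and planning with any estimated prior of full support on $\{0,1\}^K$ attains it.

### 3.2 Comparing Acting and Replay

Consider one room. Let $q(z\mid\theta)$ be the encoding of its sign, and let $\mu(a\mid\theta)$ be the distribution of the logged door.

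When the agent acts, $a$ depends on $\theta$ only through $z$. The probability that door $a$ is correct is therefore $q(z\mid a)/\sum_\theta q(z\mid\theta)$. In replay, $z$ and $a$ are independent given $\theta$, so the continuation head learns

$$
S(z,a)=\frac{q(z\mid a)\,\mu(a\mid a)}{\sum_\theta q(z\mid\theta)\,\mu(a\mid\theta)}.\tag{2}
$$

The true odds of failure are multiplied by the odds that a logged choice of this door is wrong. An agent that rarely fails therefore has a model that greatly underestimates its remaining failures.

### 3.3 Lower Bounds

The mechanism requires a noisy encoder. Since the encoder is learned and $n$ is unrestricted, one might expect training to remove the noise, for instance by copying the sign into many latent variables. We prove that it does not.

Put

$$
k_+=1-\varepsilon+\frac\varepsilon M,\qquad k_-=\frac\varepsilon M,\qquad k_0=\varepsilon-\frac{2\varepsilon}M .
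$$

Suppose one latent variable assigns a class to each value of $\theta$, as sharply as the floor allows. It is then right, wrong or uninformative with probabilities $k_+,k_-,k_0$. The entropy it leaves in $\theta$, in bits, is

$$
H_*=k_0+(k_++k_-)\,H\!\left(\frac{k_-}{k_++k_-}\right),
$$

where $H(\cdot)$ is the binary entropy.

**Theorem 1.** *Let $\ell$ be the log-loss. Let $K,n\ge1$, $M\ge2$ and $\varepsilon,\eta,b\in(0,1)$, and assume $6H_*\le\beta\le1/10$. Define*

$$
\delta=\frac{\eta+(1-\eta)\varepsilon}{2},\qquad
\rho=k_0\delta+\frac{(k_++k_-)\,k_-\delta}{k_-\delta+k_+(1-\delta)}\ \le\ \frac{\varepsilon(\varepsilon+\eta)}2 .
$$

*Fixed points exist on Signs-$K$. At every fixed point, entering the rooms has imagined value $(1-\rho)^K$ and real value $(1-\varepsilon/2)^K$. Consequently:*

1. *If $b<(1-\rho)^K$, the agent enters, and its regret is $1-(1-\varepsilon/2)^K$.*
2. *If $b>(1-\rho)^K$, it takes the bypass, and its regret is $1-b$.*

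The main step is to identify all global minimizers of (1). The factorized prior charges separately for each copy of the sign, and we show that this charge exceeds the benefit of any amount of redundancy. Every optimal encoder therefore uses exactly one latent variable for the sign.

Acting on the most likely latent at test time would repair case 1. It would not repair case 2, since the lane is chosen before any latent is drawn, and $b$ can be arbitrarily small when $K$ is large.

The floor is not the only possible source of noise.

**Theorem 2.** *Let $\ell$ be the squared error, and let $\varepsilon=0$, $n\ge1$ and $M\ge4$. Fix $\beta\in(0,1]$ and $b\in(0,1)$. For all sufficiently large $K$, take $\gamma=\frac45\beta\ln K$ and any $0<\eta\le1/(2T)$. Fixed points exist on Signs-$K$. Every fixed point enters the rooms and satisfies*

$$
\widehat J\ge1-448K^{-1/5},\qquad J\le2\exp\!\big(-\beta^2K^{1/5}/256\big).
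$$

Here a noiseless encoder is available, but using it everywhere does not give a fixed point. Once the agent is accurate, its logged action predicts the outcome of the room. The encoder can then lower its KL cost by adding noise, at almost no cost in prediction.

### 3.4 Storing the Latents

**Proposition 3.** *Consider any finite episodic environment with rewards in $[0,1]$. Fix an encoder, and a latent policy $\pi_0$ that collects the data and gives every action positive probability. Take the prior and heads to be the exact conditional laws in the training data, without requiring the prior to factorize.*

*(a) If training uses the latents sampled while acting, then $\widehat J(\pi)=J(\pi)$ for every latent policy $\pi$.*

*(b) If training samples fresh latents, then the real and imagined expected rewards of $\pi_0$ differ by at most $\sqrt{\Lambda/2}$ at each step. Here*

$$
\Lambda=\sum_t I(a_t;z_{<t}\mid o_{<t},a_{<t},c_{<t})
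$$

*is computed for the acting agent.*

In Theorems 1 and 2, the latent laws induced by a loss-minimizing encoder already factorize. Refitting the prior and heads on stored latents therefore needs no change of architecture, and gives return at least $b$. The resulting policy is optimal among those that use these latents, though it need not be Bayes-optimal.

Part (b) locates the problem in the dependence of actions on sampling noise. A policy that reads a deterministic summary of the history, such as the parameters of a belief, has $\Lambda=0$.

## 4 Numerical Illustration

MAMBA uses $M=16$ and inherits $\varepsilon=0.01$ and $\beta=0.1$ from DreamerV3. These values give $H_*<0.0164<\beta/6$, so Theorem 1 applies for any $n$. With $\eta=0.01$, the imagined error per room is $\rho\approx9.33\times10^{-5}$, against a real error of $5\times10^{-3}$.

| $K$ | Bayes-optimal | Imagined | Real | Real, with stored latents |
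|---|---|---|---|---|
| 8 | 1 | 0.999 | 0.961 | 0.961 |
| 100 | 1 | 0.991 | 0.606 | 0.900 |
| 300 | 1 | 0.972 | 0.222 | 0.900 |
| 1000 | 1 | 0.911 | 0.007 | 0.900 |

*Table 1: Returns on Signs-$K$ with $b=0.9$, evaluated from Theorem 1 and Proposition 3.*

**Is the fixed point reached?** In the setting of Theorem 1, alternate exact model fitting with exact planning. Start from uniformly random data, use only the latest policy's data thereafter, and break ties uniformly. The first round gives the last column of Table 1. Every later round gives the "Real" column (Appendix A.4). For $K=1000$, one round of training on its own data lowers the agent's return from $0.9$ to $0.007$.

**Limitations.** The effect is small for the at most eight sub-tasks tested by Rimon et al. (2024), so our results are consistent with their experiments. The implementation combines a floor, squared-error reconstruction and free bits, and we have not analyzed that combination. Theorem 2 is informative only for very large $K$.

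## 5 Related Work

**Confounded models.** The closest work is that of Rezende et al. (2020). They show that a partial model is confounded when the behavior policy uses information that the model lacks, and that conditioning on the policy's input corrects this. Proposition 3(a) is an instance of their principle. Ortega et al. (2021) describe the related error of treating one's own actions as evidence. In our examples, the policy uses only the model's own representation, and that representation is globally optimal. Resampling creates the confounder, and the loss preserves it. Definition 1 is in the spirit of the personal equilibria of Spiegler (2016).

**Optimism in world models.** Ha and Schmidhuber (2018) observed controllers exploiting model errors. Berger et al. (2026) report reward overestimation in recurrent state space models, and Kwon et al. (2026) report a loss of task information in imagination. These studies concern trained networks. We do not claim that our mechanism explains their measurements.

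**Information inequalities.** It is known that a factorized prior penalizes dependence between latent variables (Chen et al., 2018). Lemma 5(b) is a variant, for asymmetric channels, of the information-combining bounds of Land et al. (2005) and Sutskover et al. (2005). The facts in Lemma 5(a) are standard (see Arıkan, 2009; Wootters, 1998).

## 6 Conclusion

On a simple decomposable task, local reconstruction, full context and infinite on-policy data do not make idealized MAMBA Bayes-optimal. Under the conditions of Theorem 1, its real return in the rooms decays exponentially in the number of sub-tasks, and with little exploration its model sees only a small fraction of the errors. A general guarantee for MAMBA must therefore account for how the latents are sampled. It remains open how large the effect is in trained networks.

## A Appendix

### A.1 Reduction to One Room

Let $\mu$ come from an agent that always gives both actions positive probability. Call a latent history *reachable* if it has positive probability in replay. Every history that an agent can produce in the environment with the same encoder is reachable.

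Fix $u=a_{1:2i-1}$ with $a_1=1$, and condition on reaching room $i$ with these actions. All earlier doors were correct, so $u$ determines all earlier observations. The bit $\theta=\theta_i$ is uniform and independent of the acting agent's earlier latents. Let $\mu_u(a\mid\theta)$ be the law of the logged door $a=a_{2i}$. The earlier replay latents are independent of $(\theta,a)$ given $u$.

For a factorized channel $q(z\mid\theta)$ that respects the floor, take $z$ and $a$ independent given $\theta$, and define

$$
\Phi_u(q)=\beta\sum_{j=1}^nI(\theta;z^j)+D(q)+H(\theta\mid z,a).\tag{3}
$$

Here $D(q)=H(\theta\mid z)$ for log-loss, and $D(q)=\gamma\,\mathbb E\operatorname{Var}(\theta\mid z)$ for squared error.

**Lemma 4.** *A model minimizes (1) if and only if the following hold at all reachable histories.*

- *At each sign, the encoder minimizes $\Phi_u$, the prior is the product of the marginals of $z$, and the observation head attains $D(q)$.*
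- *At each door, the continuation head is (2) with $\mu=\mu_u$.*
- *All other loss terms vanish.*

*Proof.* Outside the rooms, observations and flags are determined by the actions. The loss there is nonnegative and can be made zero.

In a room, condition on $h_{2i-1}$. Let $\bar q_j$ be the marginal of $z^j$. The expected KL term at the sign is

$$
\sum_j\big[I(\theta;z^j)+\mathrm{KL}(\bar q_j\|p_j)\big],
$$

and $p_j=\bar q_j$ respects the floor. The least reconstruction loss is $D(q)$.

At the door, the observation is determined by the actions. The new latent thus carries no further information on $\theta$, and its KL term can be made zero. The least flag loss is $H(\theta\mid z,a)$, attained exactly by (2).

The conditional loss of the room is therefore at least $\min\Phi_u$. This number depends only on $u$, whose probability is fixed by $\mu$. Different histories use different table entries, so all these bounds can be attained together. ∎

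We show below that, in both theorems, the coordinates of $z$ are independent under an optimal encoder. The prior then equals the law of $z$, and imagination visits only reachable histories. By Lemma 4, it predicts the final rewards exactly.

For a fixed $u$, write

$$
\delta_\theta=\mu_u(1-\theta\mid\theta),\qquad
\lambda_0=\frac{\delta_1}{1-\delta_0},\qquad
\lambda_1=\frac{\delta_0}{1-\delta_1},\qquad
x=\frac{q(z\mid0)}{q(z\mid1)} .
$$

Then (2) becomes

$$
S(z,1)=\frac1{1+\lambda_1x},\qquad S(z,0)=\frac1{1+\lambda_0/x}.\tag{4}
$$

### A.2 Two Information Inequalities

Sections A.2–A.4 measure information in bits, which only rescales (3) for log-loss. Let $\theta$ be a uniform bit. For a finite-valued $Y$ with conditional laws $q_0,q_1$, put $B(Y)=\sum_y\sqrt{q_0(y)q_1(y)}$. This quantity is multiplicative over variables that are independent given $\theta$.

**Lemma 5.** *(a) Let $F(s)=H\big((1-\sqrt{1-s^2})/2\big)$. Then $F$ is increasing on $[0,1]$, and*

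$$
F(B(Y))\le H(\theta\mid Y)\le B(Y).
$$

*(b) If $X$ and $Y$ are independent given $\theta$, then*

$$
H(\theta\mid X,Y)\ge\big(1-2I(\theta;Y)\big)H(\theta\mid X).
$$

*Proof.* (a) For $s=1/\cosh\tau$ we have $F'(s)=\tau/(\ln2\,\sinh\tau)$. Hence $F$ is increasing and convex. Since $F(0)=0$ and $F(1)=1$, it also satisfies $F(s)\le s$.

Let $\omega=\Pr(\theta=1\mid Y)$ and $s=2\sqrt{\omega(1-\omega)}$. Then $B(Y)=\mathbb Es$ and $H(\theta\mid Y)=\mathbb EF(s)$. Both inequalities follow.

(b) Let $I_\omega$ be the mutual information of the channel $Y$ under the prior $\Pr(\theta=1)=\omega$. We prove

$$
I_\omega\le2H(\omega)I_{1/2}.\tag{5}
$$

Averaging (5) over the posterior given $X$ gives the claim.

By symmetry and continuity, assume $\nu=2\omega-1\in[0,1)$. Put $\bar q=(q_0+q_1)/2$ and $m=(q_1-q_0)/(q_1+q_0)$. Then $I_\omega\ln2=\sum_y\bar q(y)G_\nu(m(y))$, where

$$
G_\nu(m)=\omega(1+m)\ln(1+m)+(1-\omega)(1-m)\ln(1-m)-(1+\nu m)\ln(1+\nu m).
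$$

Direct differentiation gives

$$
G_\nu(0)=G_\nu'(0)=0,\qquad G_\nu''(m)=\frac{1-\nu^2}{(1-m^2)(1+\nu m)} .
$$

For $m\in[0,1]$ it follows that $G_\nu(m)\le G_\nu(-m)$.

The ratio $G_\nu''(-m)/G_0''(m)=(1-\nu^2)/(1-\nu m)$ is nondecreasing on $[0,1)$. Integrating two positive functions from $0$ preserves a nondecreasing ratio. Applying this twice gives

$$
\frac{G_\nu(-m)}{G_0(m)}\le\frac{G_\nu(-1)}{G_0(1)}=2(1-\omega)\log_2\frac1{1-\omega}\le2H(\omega).
$$

Since $G_0$ is even, (5) follows. ∎

### A.3 Optimal Encoders Use No Redundancy

Call a coordinate *sharp* if there are distinct classes $m_0,m_1$ such that, given $\theta$, it equals $m_\theta$ with probability $k_+$ and each other class with probability $k_-$. Call an encoder *plain* if one coordinate is sharp and all others are independent of $\theta$.

**Lemma 6.** *Under the assumptions of Theorem 1, and for any $\mu_u$, the minimizers of $\Phi_u$ are exactly the plain encoders.*

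*Proof.* **One coordinate.** For a single coordinate $y$, put

$$
\Psi(y)=(1-\beta)H(\theta\mid y)+H(\theta\mid y,a).
$$

The channels that respect the floor form a polytope whose vertices are either sharp or independent of $\theta$. Both entropies are concave in the channel, so both are minimized by the sharp channels.

No other channel minimizes $H(\theta\mid y)$. Indeed, by strict concavity of entropy, a minimizing mixture can contain only sharp vertices with the same posterior at every class. Distinct sharp vertices have different posteriors at some class.

Thus $\Psi(y)\ge\Psi_*$, the value at a sharp coordinate, with equality only for sharp $y$. Moreover,

$$
\Psi_*\le(2-\beta)H_*<\beta/3 .
$$

Every plain encoder has $\Phi_u=\beta+\Psi_*$.

Now let $q$ be any encoder with $\Phi_u(q)\le\beta+\Psi_*$. Write $I_j=I(\theta;z^j)$ and $d=\frac43-\sum_jI_j$. From (3),

$$
0\le H(\theta\mid z)<\beta d\le d/10.\tag{6}
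$$

**Some coordinate has $I_j>5/6$.** Suppose not. Conditional independence gives

$$
H(\theta\mid z)\ge1-\sum_jI_j=d-\tfrac13 .
$$

With (6), this yields $0<d<10/27$, so $\sum_jI_j\in(26/27,4/3)$.

By Lemma 5(a), $B(z)\ge\prod_j(1-I_j)$. Among vectors in $[0,5/6]^n$ with this sum, the concave function $\sum_j\ln(1-I_j)$ is minimized at a vertex. A vertex has one entry $5/6$, one entry $\frac12-d$, and zeros elsewhere. Hence

$$
B(z)\ge B_0:=\tfrac16\big(\tfrac12+d\big).
$$

Since $B_0<47/324$, we have $\log_2(4/B_0^2)>7.2$. Using $F(s)\ge H(s^2/4)$ and $(\frac12+d)^2\ge2d$,

$$
H(\theta\mid z)\ge F(B_0)\ge\frac{B_0^2}4\log_2\frac4{B_0^2}\ge1.8\cdot\frac{2d}{36}=\frac d{10}.
$$

This contradicts (6).

**The other coordinates carry nothing.** Say $I_1>5/6$. Then $U=H(\theta\mid z^1)<1/6$ and $R=\sum_{j\ge2}I_j<1/2$. Apply Lemma 5(b) with $Y=(z^2,\dots,z^n)$, first for $X=z^1$ and then for $X=(z^1,a)$. Since $I(\theta;Y)\le R$,

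$$
\begin{aligned}
\Phi_u(q)&\ge\beta(1-U+R)+(1-2R)\big(U+H(\theta\mid z^1,a)\big)\\
&=\beta+(1-2R)\Psi(z^1)+\beta R(1-2U)\\
&\ge\beta+\Psi_*+(1-2R)\big(\Psi(z^1)-\Psi_*\big)+2R\big(\beta/3-\Psi_*\big).
\end{aligned}
$$

The last two terms are nonnegative, so both vanish. Hence $R=0$ and $z^1$ is sharp. ∎

### A.4 Proof of Theorem 1

Consider a fixed point. By Lemmas 4 and 6, every sign is encoded by a plain encoder, whose coordinates are independent. Thus $x\in\{k_+/k_-,\,1,\,k_-/k_+\}$.

We prove by backward induction that the imagined value after passing room $i$ is $(1-\rho)^{K-i}$ at every history. This holds for $i=K$. Assume it for $i$, and fix an action history $u$ entering room $i$.

The continuation value is a positive constant, so the policy maximizes $S(z,a)$. By (4), it selects door $1$ when $x^2<\lambda_0/\lambda_1$ and door $0$ when $x^2>\lambda_0/\lambda_1$. Such a likelihood-ratio test selects door $1$ at least as often under $\theta=1$ as under $\theta=0$. Averaging over earlier latents and adding exploration preserve this property, so $\delta_0+\delta_1\le1$.

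The sign of $\lambda_0-\lambda_1$ is the sign of

$$
\delta_1(1-\delta_1)-\delta_0(1-\delta_0)=(\delta_1-\delta_0)(1-\delta_0-\delta_1).\tag{7}
$$

Suppose $\lambda_0>\lambda_1$. Then $\delta_1>\delta_0$ by (7). But the policy selects door $1$ whenever $x\le1$. Before exploration, its error is therefore at most $k_-$ under $\theta=1$ and at least $k_-+k_0$ under $\theta=0$. This gives $\delta_1\le\delta_0$, a contradiction. The opposite case is symmetric, so $\lambda_0=\lambda_1$.

The policy therefore follows the latent whenever $x\ne1$. However it breaks ties, its real error at every history is

$$
k_-+k_0/2=\varepsilon/2 .
$$

With exploration, $\delta_0+\delta_1=2\delta<1$, and (7) then forces $\delta_0=\delta_1=\delta$.

In imagination, $x=1$ with probability $k_0$, and the predicted failure probability is then $\delta$. Otherwise it is $k_-\delta/(k_-\delta+k_+(1-\delta))$. The average is $\rho$, which completes the induction. The last denominator is at least $(k_++k_-)/2$, so

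$$
\rho\le(k_0+2k_-)\delta=\varepsilon\delta\le\varepsilon(\varepsilon+\eta)/2 .
$$

Comparing $(1-\rho)^K$ with $b$ determines the lane.

For existence, use one plain encoder at every sign. Let the policy follow the latent, toss a fair coin when $x=1$, and select the lane by the comparison above. Its data have $\delta_0=\delta_1=\delta$ at every $u$. Completing the model as in Lemma 4 gives a fixed point. ∎

The same computation proves the claim about alternation in Sec. 4. Uniformly random data have $\delta_0=\delta_1=1/2$, for which the imagined error is the correct value $\varepsilon/2$. The resulting policy follows the latent and tosses a fair coin on ties. Its data have $\delta_0=\delta_1=\delta$, as do the data of every later round.

### A.5 Proof of Theorem 2

This section uses nats. Put $\sigma=K^{-4/5}$, so that $\gamma=\beta\ln(1/\sigma)$. For large $K$ and $\eta\le1/(2T)$,

$$
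\eta\le\sqrt\sigma,\qquad \eta+128\sigma\le\tfrac12,\qquad 448K\sigma^{3/2}<\min\{\tfrac12,1-b\}.
$$

Write $\omega=\Pr(\theta=1\mid z)$ and $v=\mathbb E[\omega(1-\omega)]$.

**Optimal encoders.** We have

$$
\Phi_u(q)=\beta\ln2+\beta\Big(\sum_jH(z^j)-H(z)\Big)+\mathbb E\,\phi_u(\omega).\tag{8}
$$

Here $\phi_u(\omega)=\gamma\omega(1-\omega)-\beta H(\omega)+H_\omega(\theta\mid a)$, with the last entropy computed under the prior $\omega$.

Every finitely supported law of $\omega$ with mean $1/2$ is a mixture of laws with that mean and at most two atoms. Each of these is realized by a single latent coordinate. So at a minimizer, the nonnegative middle term of (8) vanishes, and the coordinates are independent.

For $v_\omega=\omega(1-\omega)$, the inequality $\ln y\le y-1$ gives

$$
H(\omega)-v_\omega\ln\frac1{v_\omega}=\omega^2\ln\frac1\omega+(1-\omega)^2\ln\frac1{1-\omega}\le2v_\omega .
$$

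By Jensen's inequality, $H(\theta\mid z)\le v(2+\ln(1/v))$. Hence

$$
\Phi_u(q)-\beta\ln2\ge-\beta v\big(2+\ln(\sigma/v)\big),\tag{9}
$$

where the right side is $0$ at $v=0$.

A noiseless encoder has $\Phi_u=\beta\ln2$, so every minimizer has $v\le\exp(2)\sigma\le8\sigma$. Consequently,

$$
\sum_z\min_\theta q(z\mid\theta)=2\,\mathbb E\min(\omega,1-\omega)\le4v\le32\sigma.\tag{10}
$$

For $0<\xi\le1$, this implies

$$
\Pr(x\ge\xi\mid\theta=1)\le32\sigma/\xi,\qquad \Pr(1/x\ge\xi\mid\theta=0)\le32\sigma/\xi.\tag{11}
$$

**The real error is large.** We claim that, at a fixed point, $\bar\delta=(\delta_0+\delta_1)/2$ exceeds $\beta^2\sigma/256$ for every $u$.

Suppose not. Consider the encoder that reports $\theta$ in one coordinate, flipped with probability $\sigma$. It has $B(z)\le2\sqrt\sigma$, while $B(a)\le\sqrt{\delta_0}+\sqrt{\delta_1}\le2\sqrt{\bar\delta}$. By Lemma 5(a),

$$
H(\theta\mid z,a)\le4\sqrt{\sigma\bar\delta}\le\beta\sigma/4 .
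$$

Also $\gamma\sigma(1-\sigma)-\beta H(\sigma)\le-\beta\sigma(1-\sigma)\le-\beta\sigma/2$. Thus $\min\Phi_u\le\beta\ln2-\beta\sigma/4$.

By (9), every minimizer satisfies $(v/\sigma)(2+\ln(\sigma/v))\ge1/4$. The function $y(2+\ln(1/y))$ increases on $(0,1]$ and is below $1/4$ at $y=1/32$. Hence $v>\sigma/32$.

Any door rule based on such a latent errs with probability at least $\mathbb E\min(\omega,1-\omega)\ge v$. This applies at every acting history with actions $u$. So $\bar\delta>\sigma/32$, a contradiction.

The exploring agent therefore passes all the rooms with probability at most $\exp(-K\beta^2\sigma/256)$. With probability at least $1-T\eta\ge1/2$, independently of all other randomness, none of its $T$ exploration coins triggers. Hence, if the policy enters the rooms,

$$
J\le2\exp(-K\beta^2\sigma/256).\tag{12}
$$

**The imagined error is small.** Put $\bar\rho=448\sigma^{3/2}$. We prove by backward induction that the imagined value after room $i$ lies in $[1-(K-i)\bar\rho,\,1]$ at every reachable history. This holds for $i=K$.

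Assume it for $i$, so that the continuation values lie in $[1/2,1]$. The policy can select door $0$ only if $S(z,0)\ge S(z,1)/2$, and symmetrically for door $1$. By (4),

$$
\text{door }0\ \Rightarrow\ \lambda_0\le x+2\lambda_1x^2,\qquad
\text{door }1\ \Rightarrow\ \lambda_1\le x^{-1}+2\lambda_0x^{-2}.\tag{13}
$$

Fix $u$, and assume by symmetry that $\lambda_0\ge\lambda_1$. If door $0$ is selected at $x\le1/2$, then (13) gives $x\ge\lambda_0/2$. So the policy selects door $0$ only when

$$
x\ge\xi:=\min(1,\lambda_0)/2 .
$$

It follows that $\mu_u(0\mid0)\ge\xi\,\mu_u(0\mid1)$. Thus $\lambda_0\le1/\xi$, and hence $\lambda_0\le2$. By (11), we also have $\delta_1\le\eta+32\sigma/\xi$.

Next we show $\delta_0\le1/2$. If $\lambda_1\le1/2$, this follows from $\delta_0\le\lambda_1$. Otherwise (13) and $\lambda_0\le2$ show that door $1$ requires $1/x>1/4$. Then (11) gives $\delta_0\le\eta+128\sigma\le1/2$.

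Therefore

$$
\lambda_0\le2\delta_1\le2\eta+\frac{128\sigma}{\min(1,\lambda_0)} .
$$

Since $2\eta+128\sigma<1$, this forces $\lambda_0<1$. Solving the resulting quadratic inequality gives

$$
\lambda_1\le\lambda_0\le2\eta+\sqrt{128\sigma}\le14\sqrt\sigma .
$$

In imagination, the rule that selects door $1$ exactly when $x\le1$ fails with probability at most

$$
\lambda_0\,\mathbb E\min(x,1/x)\le\lambda_0\sum_z\min_\theta q(z\mid\theta)\le\bar\rho,
$$

by (4) and (10). The optimal policy has at least the value of this rule, which completes the induction.

Entering the rooms thus has imagined value at least $1-K\bar\rho>b$. The policy enters, and (12) applies. Substituting $\sigma=K^{-4/5}$ gives both bounds.

**Existence.** Suppose $\delta_0=\delta_1=s\in[\eta/2,1/2]$. Then $\phi_u$ is symmetric about $1/2$ and jointly continuous in $(s,\omega)$. Let $A(s)$ be the convex hull of its minimizers in $[0,1/2]$.

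The map $s\mapsto\eta/2+(1-\eta)A(s)$ has a closed graph and nonempty interval values in $[\eta/2,1/2]$. By Kakutani's theorem, there are $s$ and $r\in A(s)$ with $s=\eta/2+(1-\eta)r$.

Write $r$ as a weighted average of two minimizers. Let the encoder pick one of them with these weights, flip $\theta$ with that probability, and report both its pick and the resulting bit. This uses four classes of one coordinate and minimizes (8).

Use this encoder at every sign, and let the policy follow the reported bit. Its logged error is $s$ under both values of $\theta$. Complete the model as in Lemma 4. Continuation values are then the same at all reachable histories after a given room, and $\lambda_0=\lambda_1$, so this door rule is optimal in imagination. Choosing the remaining actions optimally gives a fixed point. ∎

### A.6 Proof of Proposition 3

(a) In the joint law of an episode and its acting latents, the policy contributes the factor $\prod_{s\le t}\pi(a_s\mid z_{<s},a_{<s})$ up to step $t$. This factor is a function of $h_t$. It therefore cancels from the conditional law of $(z_t,o_t,c_t)$ given $h_t$ and survival to step $t$.

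That law is thus the same for all policies, and $\pi_0$ visits every history that any policy can visit. By induction on $t$, real and imagined play give the same probability to each surviving latent history, and the same conditional expected reward there. Hence $\widehat J(\pi)=J(\pi)$.

(b) Pad terminated episodes with a dummy symbol. Let $P$ and $P'$ be the laws of an episode with acting and with fresh latents, respectively. They share the environment and encoder kernels. The action kernel of $P'$ is that of $P$ averaged over the latents, given the observable history. The chain rule therefore gives $\mathrm{KL}(P\|P')=\Lambda$.

Fix $t$, and restrict both laws to the variables $(a_s,z_s,c_s)_{s<t},a_t,z_t,o_t$. On these variables, the imagined law $\widehat P$ has the action kernels of $P$ and all its other kernels from $P'$.

So $\mathrm{KL}(P\|\widehat P)$ is obtained from the chain-rule expansion of the restricted $\mathrm{KL}(P\|P')$ by deleting the nonnegative action terms. It is therefore at most $\Lambda$. Pinsker's inequality bounds the difference of the expected rewards at step $t$ by $\sqrt{\Lambda/2}$. ∎
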